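\documentclass[reprint,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tmeet}{t_{\rm meet}}

\begin{document}

\title{Imitation Produces the Universal Margin Law\\ in Long-Contested, Unsegregated Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaled ratio of victory margin to turnout is reported to follow a universal law, which is reproduced by giving three candidates independent uniform weights. We derive these weights from interacting voters. Voters on an arbitrary network copy one another's approval of each candidate, independently across candidates, and ballots are cast in proportion to approval. We prove that the approval of a candidate still in contention is nearly uniform under two conditions on pairs of voters: the electorate stays unsegregated, and disagreement has fallen by a large factor. The constants do not depend on the network, the initial opinions or the elapsed time, and the margin law follows. We verify the conditions at late times on reversible networks whose relaxation time is much shorter than their meeting time, for starts not too close to unanimity, and for districts of all intermediate sizes in the weakly noisy planar voter model. For quasi-stationary states of finite irreducible networks we obtain exact criteria. Contested approval is asymptotically uniform under all moderate reweightings of the electorate if and only if segregation vanishes. On vertex-transitive networks with symmetric rates, the approving fraction is asymptotically uniform if and only if the ratio of relaxation time to meeting time tends to zero.
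\end{abstract}

\maketitle

A statistical law shared by very different societies calls for a mechanism that erases their differences. Pal, Kumar and Santhanam \cite{PKS,PKS2} reported such a law for the specific margin $\mu=M/T$, where $M$ is the winner's lead over the runner-up and $T$ is the turnout. Their Random Voting Model (RVM) gives three candidates independent weights $w_j$, uniform on $[0,1]$, and sends each ballot to candidate $j$ with probability $w_j/\sum_k w_k$. For large $T$ they computed the density
\begin{equation}
P(\mu)=\frac{(1-\mu)(5+7\mu)}{(1+\mu)^2(1+2\mu)^2},\qquad 0<\mu<1,
\label{P}
\end{equation}
and found that the corresponding density $F$ of $\mu/\langle\mu\rangle$ describes data from 32 countries. The uniform weights, however, are a postulate. The voters of the RVM never interact, and other choices of weights change its predictions (Sec.~S5 of Ref.~\cite{PKS}). Why should interacting voters select the uniform law, whatever their social network and the size of their district?

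Margins have since been examined in a kinetic exchange model \cite{kin}, and the voter model, in which individuals copy their contacts \cite{Lig}, has been fitted to election data \cite{FG}. Population genetics supplies a clue: the Wright--Fisher diffusion, conditioned on long survival, becomes uniform \cite{Wright}. The quasi-stationary voter model is likewise uniform on the complete graph \cite{DV}, but it behaves very differently on unbalanced complete bipartite graphs \cite{BPSV}. Wright--Fisher limits, or their coalescent duals, are known on tori \cite{Cox}, for planar block averages on logarithmic scales \cite{CG}, and on networks satisfying mixing or spectral conditions \cite{Oli,CCC}; see also Ref.~\cite{Blythe}. Such limits control absolute errors on the diffusion time scale. The question above concerns much later times, when a contest survives only with small probability, and it needs errors small relative to that probability.

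In this Letter we prove such a relative bound for the voter model on any network, including directed, infinite and time-dependent ones, and for any electoral unit within it. Its hypotheses involve only pairs of voters. It derives Eq.~\eqref{P} for contested elections, and it leads to necessary and sufficient conditions for uniform weights in quasi-stationary states.

The model is as follows. The set $V$ of voters is finite or countable. For a given candidate, $\eta_t(x)$ is $1$ if voter $x$ approves at time $t$ and $0$ otherwise. The initial law is arbitrary. Voter $x$ adopts the opinion of $y$ at rate $q_t(x,y)$, measurable in $t$, with $\sup_{t,x}\sum_yq_t(x,y)<\infty$. Each conversation concerns one candidate, so different candidates have independent clocks. An electoral unit is a probability measure $m$ on $V$, for example the uniform measure on a district. At the election time $\tau$, the candidate's weight is the approval rate
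\[
w=\sum_xm(x)\eta_\tau(x).
\]
We keep the ballot rule of the RVM: given the weights, $T$ ballots are cast independently with probabilities $w_j/\sum_kw_k$. This is what happens if each elector asks random members of the unit about random candidates and follows the first endorsement.

To measure the distance from uniform weights, put $\|\phi\|=\max_{0\le k\le4}\sup_{[0,1]}|\phi^{(k)}|$ and
\[
D(w)=\sup_\phi\left|\frac{\E\phi(w)}{\E[w(1-w)]}-6\int_0^1\phi\,\right|,
\]
where $\phi\in C^4[0,1]$, $\phi(0)=\phi(1)=0$ and $\|\phi\|\le1$. Thus $D(w)=0$ exactly when $w$ is uniform conditionally on $0<w<1$, however rare that event is.

Trace the opinion of a voter sampled from $m$ back through the voters from whom it was copied. Let $m_t$ be the law of its holder at time $t\le\tau$, and set
\begin{align*}
h_t(x,y)&=\PP\big(\eta_t(x)=1,\ \eta_t(y)=0\big),\\
H_t&=\sum_{x,y}m_t(x)m_t(y)h_t(x,y).
\end{align*}
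The mean disagreement $H_t$ does not increase with $t$. Define the \emph{segregation index}
\[
\delta_t=\sup_{|f|,|g|\le1}\Big|\sum_{x,y}m_t(x)m_t(y)f(x)g(y)\Big(\frac{h_t(x,y)}{H_t}-1\Big)\Big|.
\]
This is a cut norm \cite{FK}. It is small when any two sizeable groups disagree about as often as the average. Below, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{main}
For every network, initial law, unit and election time with $H_\tau>0$,
\[
D(w)\le C\left(\delta^{1/4}+\frac{H_\tau}{H_0}\right),\qquad \delta=\sup_{0\le t\le\tau}\delta_t.
\]
\end{theorem}

Call an election \emph{$a$-contested} if all three weights lie in $[a,1-a]$.

\begin{corollary}
There is an absolute $a_0>0$ with the following property. Let $0<a\le a_0$, and let $w_1,w_2,w_3$ be independent with $D(w_j)\le a^5$. Conditionally on the election being $a$-contested, the distribution functions of $\mu$ and $\mu/\langle\mu\rangle$ differ from those of $P$ and $F$ by at most $C(a+T^{-1/2})$. It suffices that the hypotheses hold conditionally on the initial opinions.
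\end{corollary}

The proof has three steps (Secs.~S1--S3). On any network, three traced opinions merge much more rarely than two over a window in which merging is unlikely. Low segregation then makes the approval rate move like a Wright--Fisher diffusion. Finally, deviations from the uniform law decay at least three times as fast as disagreement does, so old errors remain negligible even after conditioning.

The hypotheses can be checked from the network. Suppose that $V$ is finite and the rates are constant and irreducible, with stationary law $\pi$. For symmetric rates $\pi$ is uniform. Let $\tmeet$ be the mean meeting time of two independent $q$-walks started from $\pi$. For reversible rates, let $\trel$ be the inverse spectral gap and $\rho=\trel/\tmeet$. A \emph{quasi-stationary state} is a law on non-unanimous configurations that is preserved by the dynamics conditioned on non-unanimity.

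\begin{theorem}\label{rev}
On a finite irreducible reversible network, take $m=\pi$. If $H_0\ge8\rho$, then for every $\tau\ge0$,
\[
D(w)\le C\big(\rho^{1/9}+e^{-\tau/(3\tmeet)}\big).
\]
In every quasi-stationary state, $D(w)\le C\rho^{1/8}$.
\end{theorem}

The first bound applies to deterministic initial configurations. The candidates may therefore start with unequal support, regional strongholds and mutually exclusive followings. For small $\rho$, long-contested elections forget all of this.

Reference~\cite{PKS} also finds that one model describes both polling booths and constituencies. This is surprising, because averaging independent booths would concentrate the weights. In the plane, imitation creates the correlations needed to preserve their law. Let each voter of $\mathbb Z^2$ copy a uniformly chosen nearest neighbour at rate $1$. At rate $\alpha$, let the voter form a fresh opinion, approving with probability $\theta\in(0,1)$.

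\begin{theorem}\label{plane}
In the stationary state of this model, let $m$ be supported in a square of side $\ell$, with $\max m\le\beta/\ell^2$ and $2\le\ell\le\alpha^{-1/4}$. Then
\[
D(w)\le C_{\theta,\beta}\left(\frac1{(\log\ell)^{1/4}}+\frac{\log\ell}{\log(1/\alpha)}\right).
\]
\end{theorem}

A single stationary electorate thus yields Eq.~\eqref{P} in its contested districts at every scale with $1\ll\log\ell\ll\log(1/\alpha)$, even when the candidates have different values of $\theta$.

We next ask when uniform weights fail. For a quasi-stationary state $\nu$ and $m=\pi$, the segregation index is constant in time; call it $\delta(\nu)$. Call a unit \emph{balanced} if $\pi/2\le m\le3\pi/2$, and write $w^m=\sum_xm(x)\eta(x)$ with $\eta\sim\nu$. Balanced units describe moderate changes in who participates.

\begin{theorem}\label{iff}
For any sequence of finite irreducible networks, reversible or not, with quasi-stationary states $\nu_n$,
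\[
\sup_{m\ {\rm balanced}}D(w^m)\to0\quad\Longleftrightarrow\quad\delta(\nu_n)\to0.
\]
\end{theorem}

On homogeneous networks, neither reweighting nor a threshold $a$ is needed.

\begin{theorem}\label{trans}
Consider finite irreducible networks whose rates are symmetric and invariant under a transitive group of permutations. In any sequence of quasi-stationary states, the fraction of approving voters converges in law to the uniform distribution on $[0,1]$ if and only if $\rho\to0$. Its distribution function is always within $C\rho^{1/40}$ of the uniform one.
\end{theorem}

Hence the uniform law of the complete graph \cite{DV} extends to large hypercubes, transitive expanders and tori $(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$, and it fails on cycles.

These results bear on the proposal to flag malpractice by deviations from $F$ \cite{PKS}. On a line of voters with suitable rates, every law on $[0,1]$ is a limit of quasi-stationary weight laws (Sec.~S7). Honest imitation in a segregated society can therefore produce margins far from $F$. Within this model, a deviation is informative only if the hypotheses of Theorem~\ref{main} are credible.

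In summary, the uniform weights of the RVM emerge from neutral imitation in long-contested, unsegregated electorates, independently of the remaining microscopic details. The ballot rule and the independence of conversations about different candidates remain assumptions. The converse statements concern the weights, not the margin law alone. The error bounds are not optimized, and we have not tested the mechanism against election data.

\begin{thebibliography}{99}
\bibitem{PKS} R. Pal, A. Kumar, and M. S. Santhanam, \emph{Universal statistics of competition in democratic elections}, arXiv:2401.05065.
\bibitem{PKS2} R. Pal, A. Kumar, and M. S. Santhanam, \emph{Voter turnouts govern key electoral statistics}, arXiv:2501.01896.
\bibitem{kin} \emph{Order-disorder-order transitions and winning margins' scaling in kinetic exchange opinion model}, arXiv:2508.06237.
\bibitem{Lig} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, 1985).
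\bibitem{FG} J. Fern\'andez-Gracia, K. Suchecki, J. J. Ramasco, M. San Miguel, and V. M. Egu\'iluz, Phys. Rev. Lett. \textbf{112}, 158701 (2014).
\bibitem{Wright} S. Wright, Genetics \textbf{16}, 97 (1931); M. Kimura, Proc. Natl. Acad. Sci. USA \textbf{41}, 144 (1955).
\bibitem{DV} R. Dickman and R. Vidigal, J. Phys. A \textbf{35}, 1147 (2002).
\bibitem{BPSV} I. Ben-Ari, H. Panzo, P. Speegle, and R. O. VandenBerg, \emph{Quasi-stationary distributions for the voter model on complete bipartite graphs}, arXiv:2004.10187.
\bibitem{Cox} J. T. Cox, Ann. Probab. \textbf{17}, 1333 (1989).
\bibitem{CG} J. T. Cox and D. Griffeath, Ann. Probab. \textbf{14}, 347 (1986).
\bibitem{Oli} R. I. Oliveira, \emph{Mean field conditions for coalescing random walks}, arXiv:1109.5684.
\bibitem{CCC} Y.-T. Chen, J. Choi, and J. T. Cox, \emph{On the convergence of densities of finite voter models to the Wright--Fisher diffusion}, arXiv:1311.5786.
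\bibitem{Blythe} R. A. Blythe, \emph{Ordering in voter models on networks: Exact reduction to a single-coordinate diffusion}, arXiv:1006.1557.
\bibitem{FK} A. Frieze and R. Kannan, Combinatorica \textbf{19}, 175 (1999).
\bibitem{Nes} R. E. Rietz, Israel J. Math. \textbf{19}, 271 (1974); Yu. Nesterov, Optim. Methods Softw. \textbf{9}, 141 (1998).
\bibitem{Eth} S. N. Ethier, Commun. Pure Appl. Math. \textbf{29}, 483 (1976).
\bibitem{AB} D. J. Aldous and M. Brown, \emph{Inequalities for rare events in time-reversible Markov chains I}, in \emph{Stochastic Inequalities} (IMS, 1992).
\bibitem{LL} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction} (Cambridge, 2010), Sec.~4.4.
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
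\textbf{\large Supplemental Material}
\end{center}

All results of the Letter are proved here. A function $\phi$ vanishing at $0$ and $1$ satisfies $|\phi(w)|\le\frac12w(1-w)\sup|\phi''|$, so $D\le1$ always. In proving an upper bound we may therefore assume that its error parameters are small.

\section{Imitation Model: Description by Lineages}

We use the standard graphical construction \cite{Lig}. Followed backwards in time, the holder of an opinion is a Markov chain with rates $q$, called a \emph{lineage}. Lineages move independently until they meet, and then coalesce. Put $W_t=\sum_xm_t(x)\eta_t(x)$, so that $W_\tau=w$ and $H_t=\E[W_t(1-W_t)]$.

Fix a window $[s,t]$. Let $X^1,\dots,X^4$ be independent, non-coalescing lineages, started from $m_t$ at time $t$ and run back to time $s$. They are independent of $\eta_s$, and their endpoints $x_1,\dots,x_4$ have law $m_s$. Let $A_{ij}$ be the event that $X^i$ and $X^j$ meet in the window, and let $\epsilon=\PP(A_{12})$. Let $B$ be the event that at least two of the six events $A_{ij}$ occur.

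\begin{lemma}\label{three}
On every network, $\PP(A_{12}\cap A_{13})\le4\epsilon^{3/2}$. Consequently $\PP(B)\le C\epsilon^{3/2}$.
\end{lemma}

\begin{proof}
Parametrize the paths, right-continuously, by elapsed backward time $r$. Let $v(r,x)$ be the probability that a lineage at $x$ at time $r$ meets the independent path $X^3$ at some time $\ge r$ in the window. Since the rates are bounded, $v$ is continuous in $r$. By the Markov property, $v(r,X^1_r)$ is at most the martingale $\PP(A_{13}\mid X^1_{[0,r]})$, whose mean is $\epsilon$. Doob's inequality shows that $U_i=\sup_rv(r,X^i_r)$ satisfies $\PP(U_i>z)\le\epsilon/z$ for $i=1,2$.

The variables $U_1,U_2$ are independent. At the first meeting time $\sigma$ of $X^1$ and $X^2$ we have $v(\sigma,X^1_\sigma)\le\min(U_1,U_2)$. By symmetry between the labels $2,3$ and the strong Markov property,
\begin{equation}
\PP(A_{12}\cap A_{13})\le2\,\E[v(\sigma,X^1_\sigma);A_{12}]
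\le2\int_0^\infty\min(\epsilon,\epsilon^2/z^2)\,dz=4\epsilon^{3/2}.
\label{triple}
\end{equation}
For disjoint pairs, $\PP(A_{12}\cap A_{34})=\epsilon^2$. A union bound finishes the proof.
\end{proof}

Write $\eta=\eta_s$, $W=W_s$, $\zeta(x)=\eta(x)-W$ and $\Delta=W_t-W_s$. Let $\E_\eta$ denote expectation given $\eta$, and put
\[
L=\E_\eta[\zeta(x_1);A_{12}],\qquad Q=\E_\eta[\zeta(x_1)\zeta(x_2);A_{12}].
\]

\begin{lemma}\label{moments}
We have $\E_\eta\Delta=0$, $Q\ge0$, $L^2\le\epsilon Q$, and
\begin{align}
\E_\eta\Delta^2&=\E_\eta[\zeta(x_1)^2-\zeta(x_1)\zeta(x_2);A_{12}]=\epsilon W(1-W)+(1-2W)L-Q,\label{second}\\
|\E_\eta\Delta^k|&\le C\,\E_\eta[\,|\zeta(x_1)|;B\,],\qquad k=3,4.\label{higher}
\end{align}
\end{lemma}

\begin{proof}
Build coalescing lineages from the $X^i$ by letting each merged cluster follow its path of smallest label. Their endpoints $\tilde x_i$ belong to $\{x_1,\dots,x_4\}$, and
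\[
\E_\eta\Delta^k=\E_\eta\prod_{i\le k}\zeta(\tilde x_i).
\]
The $\zeta(x_i)$ are independent and centred under $\E_\eta$. This gives $\E_\eta\Delta=0$ and the first equality in \eqref{second}. The second equality uses $\zeta^2=W(1-W)+(1-2W)\zeta$.

Given the time and place of their first meeting, $x_1$ and $x_2$ are independent with a common law. If $Y$ is the mean of $\zeta$ under that law, then $L=\E_\eta[Y;A_{12}]$ and $Q=\E_\eta[Y^2;A_{12}]$. Hence $Q\ge0$ and $L^2\le\epsilon Q$.

Outside $B$ at most one pair meets, so there
\[
\prod_{i\le k}\zeta(\tilde x_i)=\prod_{i\le k}\zeta(x_i)+\sum_{i<j\le k}\mathbf 1_{A_{ij}}\big(\zeta(x_i)^2-\zeta(x_i)\zeta(x_j)\big)\prod_{l\le k,\ l\ne i,j}\zeta(x_l).
\]
For $k\ge3$, each term on the right contains an independent centred factor and has mean zero. On $B$, both sides are bounded in absolute value by $C\sum_i|\zeta(x_i)|$. Exchangeability gives \eqref{higher}.
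\end{proof}

In particular $W_t$ is a martingale, and $H_t$ is nonincreasing by concavity.

\section{Evolution of the Approval Rate over One Window}

We first record what the segregation index controls. In this section $m,h,H$ refer to time $s$, and $\delta_s\le\delta\le1$. For $|f|\le1$ put $\bar f=\sum_xm(x)f(x)$ and $Z_f=\sum_xm(x)f(x)\zeta(x)$. Direct expansion gives
\[
\E[(1-W)\zeta(x)]=\sum_ym(y)\big(h(x,y)-H\big),\qquad
\E[W\zeta(y)]=-\sum_xm(x)\big(h(x,y)-H\big).
\]
Both functions therefore have $L^1(m)$ norm at most $\delta H$. We also have $|\zeta|=2W(1-W)+(1-2W)\zeta$ and
\[
\E Z_f^2=-\sum_{x,y}m(x)m(y)(f(x)-\bar f)(f(y)-\bar f)\big(h(x,y)-H\big).
\]
It follows that
\begin{equation}
\sum_xm(x)\big|\,\E|\zeta(x)|-2H\big|\le2\delta H,\qquad \E Z_f^2\le4\delta H,\qquad \sum_xm(x)^2\le\delta.
\label{flat}
\end{equation}
For the last bound, take $f=g$ to be independent random signs in the definition of $\delta_s$, and use $h(x,x)=0$.

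If $\psi\in C^2[0,1]$, then $\psi(W)$ differs from $\psi(0)(1-W)+\psi(1)W$ by at most $\frac12W(1-W)\sup|\psi''|$. The two $L^1$ bounds and the Cauchy--Schwarz inequality give
\begin{equation}
|\E[\psi(W)Z_f]|\le C\|\psi\|_{C^2}\Big(\delta H+\sqrt{H\,\E Z_f^2}\Big).
\label{linear}
\end{equation}

Let $\mathcal G\phi(w)=\frac12w(1-w)\phi''(w)$ be the Wright--Fisher generator.

\begin{lemma}\label{step}
If $\epsilon\le\sqrt\delta$, then for all $\phi\in C^4[0,1]$,
\[
|\E\phi(W_t)-\E\phi(W_s)-\epsilon\,\E\,\mathcal G\phi(W_s)|\le C\delta^{3/4}\|\phi\|H_s.
\]
\end{lemma}

\begin{proof}
We bound $Q$ by the Gaussian rounding argument of Ref.~\cite{Nes}. On the support of $m$, let $K(x,y)=\PP(A_{12}\mid x_1=x,x_2=y)$. The conditional independence used in Lemma~\ref{moments} shows that $K$ is positive semidefinite. Let $K'$ be $K$ with its diagonal raised to $1$, and let $f$ be the sign of a centred Gaussian field with covariance $K'$. Then $f$ has covariance $\arcsin K'/\arcsin1$, with the arcsine taken entrywise. The power series of the arcsine and Schur's product theorem show that $\arcsin K'-K$ is positive semidefinite. Since $\arcsin1<2$,
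\[
Q=\sum_{x,y}m(x)m(y)K(x,y)\zeta(x)\zeta(y)\le2\,\E_fZ_f^2,
\]
where $\E_f$ averages over $f$ only. By \eqref{flat}, $\E Q\le8\delta H$, and hence $\E L^2\le8\delta^{3/2}H$.

Now $L=Z_g$ for the deterministic function $g(x)=\PP(A_{12}\mid x_1=x)$. Equation~\eqref{linear} gives
\[
|\E[\phi''(W)(1-2W)L]|\le C\delta^{3/4}\|\phi\|H.
\]
By \eqref{higher}, \eqref{flat} and Lemma~\ref{three}, for $k=3,4$,
\[
\E|\E_\eta\Delta^k|\le CH\big(\PP(B)+\delta\big)\le C\delta^{3/4}H.
\]
Expand $\phi(W+\Delta)$ to third order, with remainder at most $\|\phi\|\Delta^4$, and insert \eqref{second} and these bounds.
\end{proof}

\section{Computing the Distributions of Weights and Margins}

\subsection{Uniform Weights: Proof of Theorem \ref{main}}

Let $\phi$ vanish at $0$ and $1$. After subtracting $6w(1-w)\int\phi$, we may assume that $\int\phi=0$. By approximation in $C^4$ and scaling, we may also assume that $\phi$ is a polynomial with $\|\phi\|\le1$. We must bound $|\E\phi(W_\tau)|/H_\tau$.

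Since $\mathcal G$ does not raise degrees, $\phi_u=e^{u\mathcal G}\phi$ is a polynomial. Its $k$-th derivative $g$ solves
\[
\partial_ug=\tfrac12w(1-w)g''+\tfrac k2(1-2w)g'-\tbinom k2g.
\]
The drift points inwards at both endpoints, so the maximum principle gives $\sup|\phi_u^{(k)}|\le e^{-\binom k2u}$ for $k\le4$, as in Ref.~\cite{Eth}.

The function $\mathcal G\phi$ vanishes at both endpoints, and $\int\mathcal G\phi=\frac12(\phi(0)+\phi(1))-\int\phi$. Hence $\phi_u$ also vanishes at both endpoints and has integral zero. It therefore has a third zero. By Rolle's theorem, each of $\phi_u,\phi_u',\phi_u''$ vanishes somewhere, so each is bounded by $\sup|\phi_u'''|$. Thus
\begin{equation}
\|\phi_u\|\le e^{-3u},\qquad
|\phi_{u+\epsilon}-\phi_u-\epsilon\,\mathcal G\phi_u|(w)\le C\epsilon^2e^{-3u}w(1-w).
\label{decay}
\end{equation}
The second bound follows from Taylor's formula in $u$ and $\mathcal G^2\phi_u=\frac12w(1-w)(\mathcal G\phi_u)''$.

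Set $\epsilon=\sqrt\delta$, which is positive by \eqref{flat} and may be assumed small. The meeting probability of a window $[s,t]$ is continuous in $s$. At $s=t$ it equals $\sum_xm_t(x)^2\le\delta<\epsilon$. We can therefore choose $\tau=t_0>t_1>\cdots$ so that each window $[t_{j+1},t_j]$ has meeting probability exactly $\epsilon$. We stop at $t_n$ when $[0,t_n]$ has meeting probability below $\epsilon$.

Lemma~\ref{step}, applied to $w(1-w)$, gives $H_{t_j}=H_{t_{j+1}}\big(1-\epsilon+O(\epsilon^{3/2})\big)$. Hence
\begin{equation}
e^{j\epsilon/2}\le H_{t_j}/H_\tau\le e^{3j\epsilon/2}.
\label{growth}
\end{equation}
Since $H_t\le1/4$, the construction stops. The same lemma on $[0,t_n]$ gives $H_{t_n}\ge H_0/2$.

By Lemma~\ref{step}, \eqref{decay} and \eqref{growth},
\[
|\E\phi_{j\epsilon}(W_{t_j})-\E\phi_{(j+1)\epsilon}(W_{t_{j+1}})|
\le C\epsilon^{3/2}e^{-3j\epsilon}H_{t_{j+1}}\le C\epsilon^{3/2}e^{-3j\epsilon/2}H_\tau.
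\]
The sum over $j$ is at most $C\sqrt\epsilon\,H_\tau$, whatever the value of $n$. The remaining term satisfies
\[
|\E\phi_{n\epsilon}(W_{t_n})|\le e^{-3n\epsilon}H_{t_n}\le H_\tau^2/H_{t_n}\le2H_\tau^2/H_0.
\]
Dividing by $H_\tau$ proves the theorem. \qed

\subsection{Specific Margin: Proof of the Corollary}

Suppose $D(w)\le a^5$, and put $H=\E[w(1-w)]$. For an interval $I\subset[a,1-a]$, choose smooth functions $\phi_-\le\mathbf 1_I\le\phi_+$ vanishing at $0$ and $1$, with $\|\phi_\pm\|\le Ca^{-4}$ and $\int(\phi_+-\phi_-)\le4a$. They give $\PP(w\in I)=6H(|I|+O(a))$. For small $a$, it follows that for every interval $I\subset[0,1]$,
\begin{equation}
\big|\PP(w\in I\mid a\le w\le1-a)-|I|\big|\le Ca.
\label{interval}
\end{equation}

The weights remain independent when the election is conditioned to be $a$-contested. Let $\mu_\infty$ be the gap between the two largest weights divided by the sum of all three. For $z\ge0$, the event $\{\mu_\infty>z\}$ is the disjoint union over $j$ of the convex sets
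\[
\Big\{w_j-w_l>z\sum_kw_k\ \text{ for both }l\ne j\Big\}.
\]
Their one-coordinate sections are intervals. By \eqref{interval}, replacing the weights one at a time by uniform variables changes $\PP(\mu_\infty>z)$ by at most $Ca$. For uniform weights, $\mu_\infty$ has the density \eqref{P} (Sec.~S2 of Ref.~\cite{PKS}), which is at most $5$.

Multinomial sampling gives $\E[(\mu-\mu_\infty)^2\mid w_1,w_2,w_3]\le C/T$. The probability that exactly one of $\mu,\mu_\infty$ exceeds $z$ is thus at most
\[
\E\min\Big\{1,\frac{C}{T(\mu_\infty-z)^2}\Big\}\le C(a+T^{-1/2}).
\]
Here we integrated over superlevel sets, which are intervals. This proves the bound for $\mu$. That bound is preserved by mixing over initial opinions.

Integrating it shows that $\langle\mu\rangle$ is within $C(a+T^{-1/2})$ of the positive mean of $P$. Since $P$ is bounded and $\mu\in[0,1]$, the bound for $\mu/\langle\mu\rangle$ follows. \qed

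\section{Reversible Networks}

\subsection{Arbitrary Initial Opinions}

We prove the first part of Theorem~\ref{rev}. Here $m_t=\pi$. The norm $\|\cdot\|_2$, the inner product and the mean $\bar g$ refer to $\pi\otimes\pi$. By duality, $h_t=e^{-t\mathcal H}h_0$, where $-\mathcal H$ generates two independent walks killed on meeting. The operator $\mathcal H$ is self-adjoint on functions vanishing on the diagonal. Put $R(g)=(g,\mathcal Hg)/\|g\|_2^2$.

The unkilled pair has relaxation time $\trel$. As in Ref.~\cite{AB}, its Poincar\'e inequality gives $\|g\|_2^2-\bar g^2\le\trel R(g)\|g\|_2^2$. Since $\delta_t\le\|h_t-H_t\|_2/H_t$,
\begin{equation}
\trel R(h_t)\le\tfrac12\quad\Longrightarrow\quad\|h_t\|_2^2\le2H_t^2\ \text{ and }\ \delta_t^2\le2\trel R(h_t).
\label{poincare}
\end{equation}

Let $\lambda$ be the least eigenvalue of $\mathcal H$, with normalized eigenfunction $\psi\ge0$. The meeting time $\sigma$ from $\pi\otimes\pi$ satisfies $\bar\psi^2e^{-\lambda t}\le\PP(\sigma>t)\le e^{-\lambda t}$. The upper bound gives $\lambda\tmeet\le1$, and the Poincar\'e inequality then gives $\bar\psi^2\ge1-\rho$. Therefore
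\[
1-\rho\le\lambda\tmeet\le1,\qquad\|\psi-1\|_2^2\le2\rho.
\]
Since $\|h_0\|_2^2\le H_0$ and $H_0\ge8\rho$, we get $(h_0,\psi)\ge H_0-\sqrt{2\rho H_0}\ge H_0/2$. Thus $\|h_t\|_2\ge e^{-\lambda t}H_0/2$.

The function $\log\|h_t\|_2^2$ is convex, with derivative $-2R(h_t)$. Hence
\[
R(h_t)\le\frac1{2t}\log\frac{\|h_0\|_2^2}{\|h_t\|_2^2}\le\lambda+\frac1{2t}\log\frac4{H_0}.
\]
We may assume that $\tau\ge\tmeet$ and that $\rho$ is small. For $t\ge\tau/2$ we then have $\trel R(h_t)\le\rho\log(e/\rho)$. By \eqref{poincare}, $\delta_t^{1/4}\le C\rho^{1/9}$ for these $t$, and
\[
H_\tau\le e^{-\lambda\tau/2}\|h_{\tau/2}\|_2\le\sqrt2\,e^{-\tau/(3\tmeet)}H_{\tau/2}.
\]
Apply Theorem~\ref{main} on $[\tau/2,\tau]$.

\subsection{Quasi-Stationary States}

Start any finite irreducible network from a quasi-stationary state $\nu$, and take $m=\pi$. The law at time $t$, restricted to non-unanimous configurations, is $e^{-\lambda_\nu t}\nu$ with $\lambda_\nu>0$. Hence $h_t=e^{-\lambda_\nu t}h_0$, and neither $\delta_t$ nor $D(W_t)$ depends on $t$. Letting $\tau\to\infty$ in Theorem~\ref{main} gives
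\begin{equation}
D(w^\pi)\le C\delta(\nu)^{1/4}.
\label{qsd}
\end{equation}

In the reversible case, $h_0(x,y)+h_0(y,x)$ is a nonzero, nonnegative eigenfunction of $\mathcal H$. The killed chain on unordered pairs of distinct vertices of a connected graph is irreducible. This eigenfunction is therefore strictly positive off the diagonal, and is not orthogonal to $\psi$. So $\lambda_\nu=\lambda$. For $\rho\le1/2$, \eqref{poincare} gives $\delta(\nu)^2\le2\rho$, which completes the proof of Theorem~\ref{rev}. \qed

\section{Districts at Different Scales in the Plane}

We prove Theorem~\ref{plane}. In this section constants may depend on $\theta$ and $\beta$, and $\pi$ is the usual number. Put
\[
\gamma(\xi)=1-\tfrac12(\cos\xi_1+\cos\xi_2),\qquad
G(z)=\int_{[-\pi,\pi]^2}\frac{\cos(\xi\cdot z)}{\alpha+\gamma(\xi)}\,\frac{d\xi}{(2\pi)^2}.
\]
Two lineages at displacement $z$ meet before either reaches a fresh opinion with probability $G(z)/G(0)$. Otherwise their opinions are independent. In the stationary state, therefore,
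\[
h(x,y)=\chi\,\big(G(0)-G(x-y)\big),\qquad\chi=\frac{\theta(1-\theta)}{G(0)}\asymp\frac1{\log(1/\alpha)}.
\]
As $\alpha\to0$, the difference $G(0)-G(z)$ increases to the potential kernel of simple random walk, which equals $\frac2\pi\log(1+|z|)+O(1)$ \cite{LL}. Since $1-\cos(\xi\cdot z)\le C|z|^2\gamma(\xi)$, it differs from that limit by at most $C|z|^2\alpha G(0)$.

Start from the stationary state and run the process without fresh opinions for time $\tau=\alpha^{-1/2}$. Couple it to the stationary process by using the same copying clocks. At a given site and time $t\le\tau$, the two differ only if the lineage encounters a fresh opinion. This has probability at most $\alpha\tau=\sqrt\alpha=O(\chi)$. The noiseless process thus has $h_t=h+O(\chi)$.

Put $r=\ell+\sqrt{\tau-t}\le2\alpha^{-1/4}$, and let $Z$ be the difference of two independent samples from $m_t$. The assumptions on $m$, and the bound $C/u$ on planar transition probabilities at time $u$, give
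\[
\max_z\PP(Z=z)\le Cr^{-2},\qquad\E|Z|^2\le Cr^2.
\]
Hence $\PP\big(|\log((1+|Z|)/r)|>y\big)\le Ce^{-2y}$ for $y>0$, and $\alpha G(0)\,\E|Z|^2\le C$. Combining these estimates,
\[
\sum_{x,y}m_t(x)m_t(y)\Big|h_t(x,y)-\frac2\pi\chi\log r\Big|\le C\chi.
\]
For large $\ell$ it follows that $H_t\asymp\chi\log r$, that $\delta\le C/\log\ell$, and that $H_\tau/H_0\le C\log\ell/\log(1/\alpha)$. Theorem~\ref{main} gives the required bound for the noiseless process.

Restoring fresh opinions changes each $\E\phi(w)$, including $\E[w(1-w)]$, by at most $\|\phi\|\sqrt\alpha\le C\|\phi\|H_\tau/\log\ell$. This error is absorbed in the bound. \qed

\section{Necessary and Sufficient Conditions}

Throughout this section $\eta\sim\nu$, $W=w^\pi$ and $H=\E[W(1-W)]$.

\subsection{Arbitrary Networks: Proof of Theorem \ref{iff}}

A balanced unit has the form $m=(1+f)\pi$ with $\bar f=0$ and $|f|\le1/2$, and then $w^m=W+Z_f$. For $\delta(\nu)\le1$, Taylor's formula, \eqref{flat} and \eqref{linear} give
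\[
|\E\phi(w^m)-\E\phi(W)|\le C\|\phi\|\sqrt{\delta(\nu)}\,H.
\]
Apply this also to $w(1-w)$ and use \eqref{qsd}. We obtain $\sup_mD(w^m)\le C\delta(\nu)^{1/4}$.

Conversely, suppose that $\sup_mD(w^m)\to0$. The polynomial $\phi(w)=w^2(1-w)^2-\frac15w(1-w)$ has integral zero. For $|f|\le1$ and $|z|\le1/4$, the unit $m=(1+z(f-\bar f))\pi$ is balanced. It satisfies $w^m=W+zZ_f$ and $w^m(1-w^m)\le\frac94W(1-W)$. Hence $\E\phi(W+zZ_f)=o(H)$, uniformly in $f$ and $z$. This is a polynomial in $z$ of degree at most four, so each of its coefficients is $o(H)$. The coefficient of $z^4$ gives
\[
\sup_f\E Z_f^4=o(H).
\]

Fix a small $b>0$. Applying $D(W)\to0$ to a smooth cutoff of $w(1-w)$ gives
\[
\E[W(1-W);\,W(1-W)<b]\le(Cb+o(1))H.
\]
On this event use $|Z_f|\le2W(1-W)$. Its complement has probability at most $H/b$, and there we use H\"older's inequality. Together,
\[
\E|Z_f|\le(Cb+o(1))H+(\E Z_f^4)^{1/4}(H/b)^{3/4}.
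\]
Since $b$ is arbitrary, $\sup_f\E|Z_f|=o(H)$. Finally,
\[
\sum_{x,y}\pi(x)\pi(y)f(x)g(y)\big(h(x,y)-H\big)=\E\big[\bar g(1-W)Z_f-\bar fWZ_g-Z_fZ_g\big].
\]
Therefore $\delta(\nu)\le3\sup_f\E|Z_f|/H\to0$. \qed

\subsection{Transitive Networks: Proof of Theorem \ref{trans}}

Both directions use an inequality for the flow of probability into unanimity. Let $N=|V|$, and rescale time so that $\lambda=\lambda_\nu=1$. This does not change $\rho$.

Let $\epsilon(u)=\PP(\sigma\le u)$ be the meeting probability of a window of length $u$. It is continuous on $[0,\infty)$, with $\epsilon(0)=1/N$. By the spectral theorem, $1-\epsilon(u)=\E e^{-\Theta u}$ for $u>0$, for some random variable $\Theta\in[1,\infty]$. Thus $\epsilon$ is concave, and Jensen's inequality gives
\begin{equation}
\big(1-\epsilon(u/j)\big)^j\le1-\epsilon(u)\le e^{-u},\qquad j=1,2,\dots
\label{mixture}
\end{equation}

Let $S_u$ be the transition kernel of one walk, and let $0=\gamma_0<\gamma_1\le\cdots$ be the eigenvalues of minus its generator. By transitivity, $k(u)=NS_{2u}(x,x)=\sum_ie^{-2\gamma_iu}$ does not depend on $x$. Two stationary walks coincide at time $u$ with probability $1/N$. Decomposing at their first meeting gives $\E[k(u-\sigma);\sigma\le u]=1$. Monotonicity of $k$ and a Laplace transform yield
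\begin{equation}
\epsilon(u)k(u)\le1,\qquad
\int_0^\infty e^{-zu}k(u)\,du=\sum_{i\ge0}\frac1{z+2\gamma_i}=\frac1{z\,\E e^{-z\sigma}}\quad(z>0).
\label{renewal}
\end{equation}

\begin{lemma}\label{edge}
There is an absolute $C_1\ge1$ such that for all $u,b>0$ and $0<\kappa<1$, with $\epsilon=\epsilon(u)$,
\[
\frac{\epsilon}{2b^2}\,\E\Big[We^{-W/b}\Big(1-\kappa-Wk(\kappa u)-\frac{C_1\epsilon}b\Big)_+\Big]\le u\big(\E(1-W)+e^{-1/b}\big).
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{moments} on the window $[0,u]$. By transitivity, the meeting place is uniform and independent of $\sigma$. Equation~\eqref{second} becomes
\[
\E_\eta\Delta^2=\E_\eta\big[W-\|S_{u-\sigma}\eta\|_{L^2(\pi)}^2;\ \sigma\le u\big].
\]
The integrand is nonnegative. Since $S_{2r}(x,y)\le S_{2r}(x,x)$, we have $\|S_r\eta\|^2_{L^2(\pi)}\le W^2k(r)$. The event $\sigma\le(1-\kappa)u$ has probability at least $(1-\kappa)\epsilon$ by concavity. Restricting to it gives
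\[
\E_\eta\Delta^2\ge\epsilon W\big(1-\kappa-Wk(\kappa u)\big).
\]
In \eqref{triple}, transitivity gives $v(r,x)=\epsilon(u-r)\le\epsilon$, so $\PP(B)\le C\epsilon^2$. Also $x_1$ is uniform given $B$. Hence \eqref{higher} gives $|\E_\eta\Delta^3|\le C\epsilon^2W$.

Take $\phi(w)=e^{-w/b}$. The difference $\E_\eta\phi(W+\Delta)-\phi(W)$ is nonnegative by Jensen's inequality. Since $\phi''''>0$, it is also at least
\[
e^{-W/b}\left(\frac{\E_\eta\Delta^2}{2b^2}-\frac{\E_\eta\Delta^3}{6b^3}\right).
\]
Its mean is therefore at least the left side of the lemma.

The law at time $u$ is $e^{-u}\nu$ plus mass $1-e^{-u}$ on the two unanimous states. By the martingale property, a proportion $\E W$ of that mass is on full approval. The mean of the difference thus equals
\[
(1-e^{-u})\big[\E(1-W)+e^{-1/b}\,\E W-\E\phi(W)\big],
\]
which is at most the right side.
\end{proof}

Choose $\kappa=1/2$ and $b=8C_1\epsilon$. By \eqref{renewal} and concavity, $k(u/2)\le2/\epsilon$. The positive part in Lemma~\ref{edge} is then at least $1/4$ for $W\le\epsilon/16$, so
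\begin{equation}
\PP\big(\epsilon(u)/32\le W\le\epsilon(u)/16\big)\le Cu.
\label{dyadic}
\end{equation}

\emph{Sufficiency and the rate.} For $1/N\le x\le1/32$, choose $u$ with $\epsilon(u)=16x$. By \eqref{mixture}, $u\le32x$, so $\PP(x/2\le W\le x)\le Cx$. Since $W\ge1/N$, summing over dyadic intervals gives $\PP(W\le x)\le Cx$ for all $x>0$. Exchanging the two opinions gives the same bound for $1-W$. Theorem~\ref{rev} allows us to use \eqref{interval} with $a=C\rho^{1/40}$, and the mass outside $[a,1-a]$ is at most $Ca$. This proves the stated rate.

\emph{Necessity.} Suppose that $W$ converges in law to the uniform distribution. It suffices to show that every subsequence has a further subsequence along which $\rho\to0$. The functions $\epsilon$ and $k$ are monotone, and they are uniformly bounded on compact subsets of $(0,\infty)$ by \eqref{mixture} and \eqref{renewal}. By Helly's theorem, we may assume that they converge pointwise to $\epsilon_*$ and $k_*$.

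Equation~\eqref{dyadic} gives $\epsilon_*(u)\le Cu$. Equations \eqref{mixture} and \eqref{renewal} with Fatou's lemma give $\int_0^\infty e^{-u}k_*(u)\,du\le2$. Since $k_*$ is nonincreasing, $uk_*(u)\to0$ as $u\downarrow0$.

Fix $A>0$ and take $b=Au$ in Lemma~\ref{edge}. Pass to the limit along the networks and substitute $W=by$:
\[
\frac{\epsilon_*(u)}u\int_0^{1/(Au)}ye^{-y}\Big(1-\kappa-Ay\,uk_*(\kappa u)-\frac CA\Big)_+dy\le1+2e^{-1/(Au)}.
\]
Let $u\downarrow0$, then $A\to\infty$ and $\kappa\downarrow0$. This gives $\limsup_{u\downarrow0}\epsilon_*(u)/u\le1$. The inequalities \eqref{mixture} hold for $\epsilon_*$, and letting $j\to\infty$ in them now gives $\epsilon_*(u)=1-e^{-u}$.

Consequently $\liminf\tmeet\ge1$ and $\E e^{-z\sigma}\to1/(1+z)$. By \eqref{renewal}, $\sum_{i\ge1}(z+2\gamma_i)^{-1}\to1$ for every $z>0$. Subtracting the cases $z=1$ and $z=2$ gives
\[
\sum_{i\ge1}\frac1{(1+2\gamma_i)(2+2\gamma_i)}\to0.
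\]
Hence $\trel=1/\gamma_1\to0$, and so $\rho\to0$. \qed

\section{Segregated Electorates with Arbitrary Weight Distributions}

Place voters $1,\dots,N$ on a line, and let $i$ and $i+1$ copy each other at rate $r_i$. If exactly the voters $1,\dots,i$ approve, the configuration keeps this form, and $i$ moves to each of $i\pm1$ at rate $r_i$.

Given any strictly positive probability vector $(g_i)_{0<i<N}$, solve
\[
y_{i+1}-2y_i+y_{i-1}=-g_i,\qquad y_0=y_N=0.
\]
Strict concavity gives $y_i>0$ for $0<i<N$. With $r_i=y_i/g_i$, this equation says that $g$ is quasi-stationary with decay rate $1$. Every law on $[0,1]$ is therefore a weak limit of quasi-stationary approval laws.

For example, let the limiting weight be $1/4$ or $3/4$ with equal probabilities. With three independent candidates and large turnout, the specific margin tends to $0$ with probability $5/8$ and to $2/5$ with probability $3/8$. The scaled margin is then far from $F$, although the election is contested and every ballot is counted correctly.

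\end{document}
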